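# REACT Fits in an Unknown Basis: The Sharp Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model with $p$ regressors, adaptive monotone shrinkage attains Pinsker's minimax bound once an economical basis has been supplied. This paper finds the cost of knowing only that one of $N$ given bases is economical. For known variance $\sigma^2$ and arbitrary bases, a single estimator has normalized quadratic risk at most that of the best monotone shrinkage in the best basis plus $4\sigma^2p^{-1}\log N+O(\sigma^2(p^{-1}\log p)^{2/3})$, at every mean vector. For the least favorable collections of bases, the constant 4 cannot be lowered when $N\to\infty$ and $\log N=o(p)$. With unknown variance, asymptotic minimaxity over economical ellipsoids holds in all $N$ bases at once if $\log N=o(p)$ and the residual degrees of freedom tend to infinity. The condition on $N$ is necessary in the worst case. The upper bound comes from an oracle inequality with constant 4 for arbitrary affine estimators. Earlier results gave 4 for projections and 8 for commuting smoothers. The estimator is obtained by a minimax argument, and no fast algorithm is claimed.

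KEY WORDS: aggregation, asymptotic minimax, basis economy, monotone shrinkage, mutual information.

## 1. INTRODUCTION

A REACT fit (Beran 2000) expresses the data of a linear model in an ordered orthonormal basis and shrinks the coordinates by nonincreasing factors chosen from the data. It improves greatly on least squares when the basis is economical, meaning that the leading basis vectors nearly span the mean. An analyst rarely knows in advance which basis has this property. We determine, including the constant, how much risk this ignorance can add.

Let $y$ have a $N_n(X\beta,\sigma^2I_n)$ distribution, where $X$ has rank $p$. An orthogonal transformation turns $y$ into independent vectors $z\sim N_p(\xi,\sigma^2I_p)$ and $\bar z\sim N_m(0,\sigma^2I_m)$, with $m=n-p$. Estimating $X\beta$ is equivalent to estimating $\xi$, and the risk is $R(\hat\xi,\xi,\sigma^2)=p^{-1}E|\hat\xi-\xi|^2$.

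Beran's main results, his Theorems 3–5, assume one basis and a uniformly consistent variance estimator. They show that adaptive monotone shrinkage matches ideal monotone shrinkage up to $o(1)$, and hence is asymptotically minimax over a class of ellipsoids that express economy. If $|\xi|^2\le rp\sigma^2$ and only the first $bp$ coordinates are nonzero, the limiting minimax risk is $\sigma^2rb/(r+b)$. That paper also remarks that a finite collection of bases can be handled.

Here the number $N$ of bases may grow with $p$, and no relation among the bases is assumed. There are three findings.

1) *Upper bound.* With known variance, not knowing the basis adds at most $4\sigma^2p^{-1}\log N$ to Pinsker's bound, for every $p$, $N$ and ellipsoid. Adapting also to the shrinkage factors adds a term of order $\sigma^2(p^{-1}\log p)^{2/3}$.

2) *Sharpness.* If $N\to\infty$ and $\log N=o(p)$, there are bases and ellipsoids for which every estimator pays at least $(4-o(1))\sigma^2p^{-1}\log N$.

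3) *Two thresholds.* Fix $r>0$ and $0<b<1$, let $p^{-1}\log N\to\alpha$, and take the least favorable bases. The limit $\sigma^2rb/(r+b)$ persists if and only if $\alpha=0$. The entire benefit of economy is lost if and only if $2\alpha\ge\log(1+r)-b\log(1+r/b)$.

Section 2 defines the estimator and relates it to earlier work. Section 3 proves the information inequality on which the upper bound rests. Section 4 derives the risk bounds, including those for unknown variance, and the lower bounds.

## 2. PROCEDURE

### 2.1 Candidate bases

In the canonical model, a basis is a $p\times p$ orthogonal matrix $U$, and the coordinates of the mean in this basis are $U'\xi$. Fix bases $U_1,\dots,U_N$. Operations on vectors are componentwise, and ave denotes the average of the components. The estimator $U\operatorname{diag}(f)U'z$ has risk $\rho(f,(U'\xi)^2,\sigma^2)$, where
$$\rho(f,\xi^2,\sigma^2)=\operatorname{ave}[\sigma^2f^2+\xi^2(1-f)^2].$$
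Let $\mathcal F_M$ be the set of nonincreasing vectors in $[0,1]^p$. Our benchmark is
$$\rho^*(\xi,\sigma^2)=\min_{j\le N}\ \min_{f\in\mathcal F_M}\rho(f,(U_j'\xi)^2,\sigma^2)\le\sigma^2.\tag{1}$$

For $a\in[1,\infty]^p$ and $r>0$, put
$$E(r,a,\sigma^2)=\{\xi:\operatorname{ave}(a\xi^2)\le\sigma^2r\},\qquad \nu_p=\min_f\sup_{\xi\in E(r,a,\sigma^2)}\rho(f,\xi^2,\sigma^2).$$
Let $\mathcal E_M(b)$ consist of the nondecreasing $a$ with $a_i=1$ for $i\le bp$. Taking $a_i=\infty$ for $i>bp$ gives the ball $B(r,b,\sigma^2)$. For this ball, $\nu_p=\sigma^2rb_p/(r+b_p)$, where $b_p=\lfloor bp\rfloor/p$.

We use two facts from Pinsker (1980), in the form given in Theorems 1 and 2 of Beran (2000). If $a$ is nondecreasing, the minimum defining $\nu_p$ is attained in $\mathcal F_M$. If $p\nu_p/\sigma^2\to\infty$, the minimax risk over $E(r,a,\sigma^2)$ among all estimators is $(1+o(1))\nu_p$.

### 2.2 Candidate estimators

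For $K\ge1$, let $\mathcal F_K$ contain those $f\in\mathcal F_M$ whose components lie in $\{\sin^2(\pi i/2K):0\le i\le K\}$. There are at most $(p+1)^K$ of them. To each triple $(j,K,f)$ with $f\in\mathcal F_K$, attach the candidate $T=U_j\operatorname{diag}(f)U_j'z$ and the weight
$$w_T=N^{-1}e^{-KL},\qquad L=\log(2p+2).$$
The weights sum to at most 1. For $\sigma=1$, define
$$\Gamma(\xi)=\min_T\{E|T-\xi|^2+4\log(1/w_T)\}.$$
With $Q=p\rho^*(\xi,1)$, this penalized risk satisfies
$$\Gamma(\xi)\le Q+4\log N+12Q^{1/3}L^{2/3}+4L.\tag{2}$$

To verify (2), work in a basis that attains (1). Let $\bar v$ be the nonincreasing least squares fit to $v=1+\xi^2$, and put $\tilde f=1-1/\bar v$. For $f\in\mathcal F_M$, the vector $(1-f)^2$ is nondecreasing, so the projection property of $\bar v$ gives $\sum(v_i-\bar v_i)(1-f_i)^2\ge0$. Therefore
$$p\rho(f,\xi^2,1)\ge\sum_i\tilde f_i+\sum_i\frac{(f_i-\tilde f_i)^2}{1-\tilde f_i}.$$
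Equality holds when $f$ is constant on the level sets of $\bar v$. In particular, $Q=\sum\tilde f_i$.

Write $\tilde f_i=\sin^2\theta_i$ with $0\le\theta_i<\pi/2$. Round $\theta_i$ to the nearest multiple $\theta_i'$ of $\pi/2K$, breaking ties downward, and set $f_i=\sin^2\theta_i'$. Since $|\theta_i'-\theta_i|\le(\pi/4)\min\{1/K,\sin2\theta_i\}$,
$$|f_i-\tilde f_i|=|\sin(\theta_i'-\theta_i)\sin(\theta_i'+\theta_i)|\le\frac{\pi}{4K}\Big(1+\frac\pi4\Big)\sin2\theta_i .$$
Thus $(f_i-\tilde f_i)^2\le8\tilde f_i(1-\tilde f_i)/K^2$, and $p\rho(f,\xi^2,1)\le Q+8Q/K^2$. The choice $K=\lfloor(Q/L)^{1/3}\rfloor+1$ gives (2).

### 2.3 Adaptation

The candidates are combined through the following standard form of the minimax theorem.

**Lemma 1.** *Let $\sigma=1$, and let $G$ be a finite upper semicontinuous function on a nonempty set $\Theta\subset\mathbb R^p$. Suppose that every finitely supported prior on $\Theta$ has Bayes risk at most $EG(\xi)$ under the loss $|\hat\xi-\xi|^2$. Then some estimator $\delta$ satisfies $E|\delta(z)-\xi|^2\le G(\xi)$ for every $\xi\in\Theta$.*

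*Proof.* Let $\xi^{(1)},\xi^{(2)},\dots$ be dense in $\Theta$, and fix $\ell$. For each estimator, consider the vector of its risks minus $G$ at the first $\ell$ points. The elements of $\mathbb R^\ell$ that dominate some such vector form a convex set. This set meets the orthant $\{x:\max_i x_i<1/\ell\}$, since otherwise a separating hyperplane would give a prior violating the hypothesis. Hence some $\delta_\ell$ has risk below $G+1/\ell$ at these points.

The sequence $\delta_\ell$ is bounded in $L^2(N_p(\xi^{(1)},I_p))$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere to a function $\delta$. Fatou's lemma gives the desired bound at each $\xi^{(i)}$. It also shows that the risk of $\delta$ is lower semicontinuous, so the bound extends to $\Theta$. ∎

Section 3 verifies the hypothesis for $G=\Gamma$ and $\Theta=\mathbb R^p$. Let $\delta$ be the resulting estimator, and put $\hat\xi_s=s\,\delta(z/s)$ for $s>0$. When the variance is known, we use $\hat\xi_\sigma$.

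When the variance is unknown and $m\ge1$, set
$$\epsilon=\min\Big\{\frac14,\Big(\frac{8\log(m+1)}m\Big)^{1/2}\Big\},\qquad s^2=\frac{|\bar z|^2}{m(1+\epsilon)}.$$
The estimator $\hat\xi_A$ is then the projection of $\hat\xi_s$ onto the ball with center $z$ and radius $3s\sqrt p$. Neither estimator depends on $r$, $a$ or $b$.

### 2.4 Connections

*Adaptation in one basis.* Efroimovich and Pinsker (1984) attained Pinsker's bound adaptively. Oracle inequalities for monotone shrinkage were given by Beran and Dümbgen (1998), Cavalier and Tsybakov (2001), and Ma, Foster and Stine (2015). Zhang (2005) obtained exact adaptation over Besov bodies by nonlinear rules. All of these results fix the basis. The discretization in Section 2.2 is routine, and our contribution concerns the dependence on $N$.

*Aggregation of linear estimators.* The closest earlier result is that of Leung and Barron (2006). They combine orthogonal projections, with prior weights $w_j$, at the cost $4\sigma^2\log(1/w_j)$. This covers nested selection in several bases, but nested selection does not attain Pinsker's bound.

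Dalalyan and Salmon (2012) treat commuting nonnegative definite smoothers with 8 in place of 4. Their bound with constant 4 for noncommuting smoothers carries an extra term, which vanishes for projections. Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018) remove commutativity by $Q$-aggregation, with larger constants and conditions on the matrices.

Thus the order $\log N$ is known, and the sufficiency of $\log N=o(p)$ can be deduced from that work. Theorem 2 below gives the constant 4 with no condition on the matrices, and Theorem 5 shows that 4 is optimal. The earlier procedures have the advantage of being explicit.

*Information and estimation.* We use the relation between mutual information and mean squared error of Guo, Shamai and Verdú (2005). Following spectral functions of a posterior covariance as the noise level changes is a device from stochastic localization (Eldan 2013). Independent posterior copies are a standard tool in the statistical physics of inference. The lower bound is a random coding argument, related to the behavior of estimation error for random codes studied by Merhav, Guo and Shamai (2010). The new steps are Lemma 2 and the summation in Section 3.4.

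## 3. EXTENSION TO AFFINE CANDIDATES

### 3.1 An information inequality

Write $\operatorname{mmse}(\xi\mid Y)=E|\xi-E(\xi\mid Y)|^2$, and let $\mathcal I$ denote mutual information in natural units.

**Theorem 1.** *Let the random pair $(J,\xi)$ take finitely many values, and let $Y=\xi+Z$, where $Z\sim N_p(0,I_p)$ is independent of $(J,\xi)$. Put $\Sigma_j=\operatorname{Cov}(\xi\mid J=j)$. Then*
$$\operatorname{mmse}(\xi\mid Y)\le E\operatorname{tr}[\Sigma_J(\Sigma_J+I_p)^{-1}]+4\,\mathcal I(J;Y).\tag{3}$$

The first term on the right is the error of the best affine estimator available to someone who knows $J$.

**Theorem 2.** *Let $\sigma^2$ be known. Let $T_j=G_jz+c_j$ be a finite or countable family of affine estimators, with arbitrary fixed matrices $G_j$ and vectors $c_j$. Let $w_j>0$ and $\sum w_j\le1$. There is an estimator $\hat\xi$ such that, for every $\xi\in\mathbb R^p$,*
$$E|\hat\xi-\xi|^2\le\min_j\{E|T_j-\xi|^2+4\sigma^2\log(1/w_j)\}.\tag{4}$$

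To deduce Theorem 2, rescale to $\sigma=1$. Given a finitely supported prior, let $J=J(\xi)$ attain the minimum in (4). The first term on the right of (3) is at most $E|T_J-\xi|^2$. Moreover, $\mathcal I(J;Y)$ is at most the entropy of $J$, which is at most $E\log(1/w_J)$. The right side of (4) is upper semicontinuous in $\xi$, so Lemma 1 applies.

The rest of this section proves Theorem 1. For $t\ge1$, let $Y_t=\xi+\sqrt tZ$ have density $q_t$. Define
$$H=-t\nabla^2\log q_t(Y_t)=I_p-t^{-1}\operatorname{Cov}(\xi\mid Y_t),\qquad \Omega_j=t(\Sigma_j+tI_p)^{-1},$$
$$d(t)=t^{-1}[\operatorname{mmse}(\xi\mid Y_t)-\operatorname{mmse}(\xi\mid Y_t,J)]\ge0.$$
The identity of Guo, Shamai and Verdú states that
$$\mathcal I(\xi;Y_1)=\frac12\int_1^\infty\operatorname{mmse}(\xi\mid Y_t)\,t^{-2}dt.$$
Subtracting its version conditional on $J$ gives
$$\mathcal I(J;Y)=\frac12\int_1^\infty d(t)\,\frac{dt}t.\tag{5}$$

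Let $H_+$ be the positive part of the symmetric matrix $H$, and put
$$M_1(t)=E\operatorname{tr}\Omega_J-E\operatorname{tr}H,\qquad M_k(t)=E\operatorname{tr}\Omega_J^k-E\operatorname{tr}H_+^k\quad(k\ge2).$$
Every $M_k$ is at most $p$. For $k=1$, this holds because $E\operatorname{tr}H=tE|\nabla\log q_t(Y_t)|^2\ge0$. Inequality (3) says that $M_1(1)\le4\mathcal I(J;Y)$.

Because $\xi$ has finite support, the densities below have Gaussian tails, and the derivatives of their logarithms grow at most polynomially, locally uniformly in $t$. This justifies each integration by parts and each differentiation under an integral.

### 3.2 Fixed noise level

**Lemma 2.** *For $k\ge2$ and $t\ge1$, $\;M_k(t)\le\frac12k(k+1)\,d(t)$.*

*Proof.* Replacing $\xi$ by $\xi/\sqrt t$ reduces the claim to $t=1$. Write the density of $Y$ as $q=\sum\pi_jq_j$, where $\pi_j=P(J=j)$ and $q_j$ is the density given $J=j$. Set
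$$g=-\nabla\log q,\qquad g_j=-\nabla\log q_j,\qquad H_j=\nabla g_j\preceq I_p .$$
In this proof, a bar denotes conditional expectation given $Y$. Let $C=\operatorname{Cov}(g_J\mid Y)$. Differentiating the mixture gives
$$\overline{g_J}=g,\qquad \overline{H_J}=H+C,\qquad E\operatorname{tr}C=d.\tag{6}$$
Put $A_j=\Omega_j^{k-1}$, $\bar A=\overline{A_J}$, $W=A_J-\bar A$ and $S=\overline{W^2}$. Since $0\preceq A_j\preceq I_p$,
$$S\preceq\bar A-\bar A^2\preceq I_p-\bar A.\tag{7}$$

Let $k'=k/(k-1)$. The Cramér–Rao inequality gives $E(H_J\mid J)\succeq\operatorname{Cov}(Y\mid J)^{-1}=\Omega_J$. Hence
$$E\operatorname{tr}\Omega_J^k\le kE\operatorname{tr}(A_JH_J)-(k-1)E\operatorname{tr}A_J^{k'}.$$
Young's inequality for traces gives
$$\operatorname{tr}H_+^k\ge k\operatorname{tr}(\bar AH)-(k-1)\operatorname{tr}\bar A^{k'}.$$
The function $(k-1)x^{k'}-k'x^2/2$ is convex on $[0,1]$, because its second derivative is $k'(x^{k'-2}-1)$. Jensen's inequality for the corresponding trace function yields
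$$(k-1)\big[\overline{\operatorname{tr}A_J^{k'}}-\operatorname{tr}\bar A^{k'}\big]\ge\tfrac12k'\operatorname{tr}S.$$
These three inequalities and (6) imply
$$\frac{M_k}k\le E\operatorname{tr}(WH_J)+E\operatorname{tr}(\bar AC)-\frac{E\operatorname{tr}S}{2(k-1)}.\tag{8}$$

To bound the first term, let $J'$ be a conditionally independent copy of $J$ given $Y$. The triple $(J,J',Y)$ has density $\pi_j\pi_lq_jq_l/q$. Minus the gradient of its logarithm is
$$v=g_J+g_{J'}-g .$$
The symmetric matrix $D=A_J-A_{J'}$ is constant once $(J,J')$ is fixed. Integration by parts against this density therefore gives
$$E\langle g_J-g_{J'},Dv\rangle=E\operatorname{tr}[D(H_J-H_{J'})]=2E\operatorname{tr}(WH_J)$$
and
$$E|Dv|^2=E\operatorname{tr}[D^2(H_J+H_{J'}-H)].$$
Now $E(D^2\mid J,Y)=W^2+S$ and $E(D^2\mid Y)=2S$. By (6) and $H_J\preceq I_p$,
$$E|Dv|^2=2E\operatorname{tr}(W^2H_J)+2E\operatorname{tr}(SC)\le2E\operatorname{tr}S+2E\operatorname{tr}(SC).$$
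Also $E|g_J-g_{J'}|^2=2d$. By the Cauchy–Schwarz inequality,
$$E\operatorname{tr}(WH_J)\le\{d\,E\operatorname{tr}(S+SC)\}^{1/2}\le\frac{k-1}2\,d+\frac{E\operatorname{tr}(S+SC)}{2(k-1)}.$$
On substitution into (8), the terms in $E\operatorname{tr}S$ cancel. What remains is
$$\frac{M_k}k\le\frac{k-1}2\,d+E\operatorname{tr}\Big[\Big(\bar A+\frac S{2(k-1)}\Big)C\Big]\le\frac{k+1}2\,d,$$
where the last step uses (7) and $C\succeq0$. ∎

### 3.3 Changing noise level

**Lemma 3.** *For $k\ge1$ and $t\ge1$, $\;tM_k'(t)\ge k[M_k(t)-M_{k+1}(t)]$.*

*Proof.* Direct differentiation gives $t\,\partial_t\Omega_j=\Omega_j-\Omega_j^2$. Regard $H=-t\nabla^2\log q_t$ as a function of $t$ and the spatial variable, and put $g=-\nabla\log q_t$. The heat equation $\partial_tq_t=\frac12\Delta q_t$ implies
$$\partial_tH=\tfrac12\Delta H-g\cdot\nabla H+t^{-1}(H-H^2).$$
Let $\phi$ be convex with locally Lipschitz derivative, and put $F=\operatorname{tr}\phi(H)$. Integration by parts shows that
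$$\int F\,\Delta q_t=E(g\cdot\nabla F)$$
and
$$E\operatorname{tr}[\phi'(H)\Delta H]=E(g\cdot\nabla F)-\sum_iE\operatorname{tr}[\partial_i\{\phi'(H)\}\,\partial_iH].$$
The last sum is nonnegative, because $H\mapsto\phi'(H)$ is the locally Lipschitz gradient of the convex function $\operatorname{tr}\phi(H)$. In the derivative of $\int q_tF$, the three terms in $E(g\cdot\nabla F)$ have coefficients $\frac12$, $\frac12$ and $-1$. Consequently,
$$t\frac d{dt}E\operatorname{tr}\phi(H)\le E\operatorname{tr}[\phi'(H)(H-H^2)].$$
For $k\ge2$, take $\phi(x)=x_+^k$. For $k=1$, take $\phi(x)=x$ and use $\operatorname{tr}H^2\ge\operatorname{tr}H_+^2$. ∎

### 3.4 Summation

Put $\mu_k=2M_k/[k(k+1)]$. Lemma 3, followed by Lemma 2, gives
$$t\mu_k'\ge k\mu_k-(k+2)\mu_{k+1}\ge k(\mu_k-\mu_{k+1})-2d.\tag{9}$$
The geometric probabilities $\varphi_k(t)=t^{-1}(1-t^{-1})^{k-1}$, $k\ge1$, satisfy
$$t\varphi_k'=(k-1)\varphi_{k-1}-k\varphi_k .$$
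These are the forward equations of a Yule process at time $\log t$. For $\Phi_\ell=\sum_{k\le\ell}\varphi_k\mu_k$, the differences in (9) telescope, leaving
$$t\Phi_\ell'\ge-2d-\ell\varphi_\ell\mu_{\ell+1}\ge-2d-\frac{2p}{\ell t}.$$
Moreover, $\Phi_\ell(1)=M_1(1)$ and $\Phi_\ell(t)\le t^{-1}\sum_k2p/[k(k+1)]=2p/t$. Integrating over $[1,t]$ and using (5) yields
$$M_1(1)\le4\mathcal I(J;Y)+2p/t+2p/\ell .$$
Letting $t$ and $\ell$ tend to infinity completes the proof of Theorem 1. ∎

## 4. RISK BOUNDS AND ASYMPTOTICS

### 4.1 Adaptation

**Theorem 3.** *For every $p$, $N$, collection of bases, $\xi\in\mathbb R^p$ and $\sigma^2>0$,*
$$R(\hat\xi_\sigma,\xi,\sigma^2)\le\rho^*+\sigma^2\Big[\frac{4\log N}p+12\Big(\frac{\rho^*}{\sigma^2}\Big)^{1/3}\Big(\frac Lp\Big)^{2/3}+\frac{4L}p\Big],\tag{10}$$
*where $\rho^*=\rho^*(\xi,\sigma^2)$ and $L=\log(2p+2)$. If $m\ge1$, the estimator $\hat\xi_A$, which does not use $\sigma^2$, obeys the same bound with the additional term*
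$$C_0\sigma^2\big[(m^{-1}\log(m+1))^{1/2}+p^{-1}\big].\tag{11}$$
*Here $C_0$ is a universal constant.*

Take $\sigma=1$. Theorem 2, applied to the candidates of Section 2.2, supplies the estimator $\delta$ of Section 2.3. Bound (10) then follows from (2).

For the second assertion, note that $|\hat\xi_A-\xi|^2\le2|z-\xi|^2+18ps^2$. The unnormalized risk is therefore at most $20p$, and we may assume that $\epsilon<1/4$ and $\Gamma(\xi)\le20p$. The event $\mathcal A=\{1-2\epsilon\le s^2\le1\}$ fails with probability at most $2e^{-m\epsilon^2/8}=2/(m+1)$. By the Cauchy–Schwarz inequality, its complement contributes $O(pm^{-1/2})$ to the unnormalized risk.

Condition on a value of $s$ in $\mathcal A$, and set $\tau=1-s^2$. Represent $z$ as $\tilde\xi+sZ$, where $\tilde\xi\sim N_p(\xi,\tau I_p)$ is independent of $Z$. Since $E(\tilde\xi-\xi\mid z)=\tau(z-\xi)$, any square integrable estimator $T$ satisfies
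$$E|T-\xi|^2=E|T-\tilde\xi|^2+2\tau E\langle z-\xi,T-\xi\rangle-p\tau.\tag{12}$$
For each candidate $T$, the expected inner product is $\sum f_i\ge0$. Also, by (4) applied conditionally on $\tilde\xi$,
$$E|\hat\xi_s-\tilde\xi|^2\le E|T-\tilde\xi|^2+4s^2\log(1/w_T).$$
Using (12) for both estimators shows that $V=E|\hat\xi_s-\xi|^2$ obeys $V\le\Gamma(\xi)+2\tau(pV)^{1/2}$. Thus $V^{1/2}\le\Gamma(\xi)^{1/2}+4\epsilon p^{1/2}$, and $V\le\Gamma(\xi)+O(\epsilon p)$.

On $\mathcal A$, the projection defining $\hat\xi_A$ cannot increase the loss unless $|z-\xi|^2>4p$. In that case the loss is at most $7|z-\xi|^2$, which contributes $O(1)$. This establishes (11). ∎

Theorem 3 extends Beran's Theorem 5 to subexponentially many bases.

**Theorem 4.** *Suppose that $p\to\infty$, $n-p\to\infty$ and $\log N=o(p)$. For arbitrary bases, every $r>0$, every $b\in(0,1]$, every $\sigma^2>0$ and every sequence $a\in\mathcal E_M(b)$,*
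$$\frac{\max_{j\le N}\sup_{\xi\in U_jE(r,a,\sigma^2)}R(\hat\xi_A,\xi,\sigma^2)}{\inf_{\hat\xi}\sup_{\xi\in E(r,a,\sigma^2)}R(\hat\xi,\xi,\sigma^2)}\longrightarrow1.\tag{13}$$
*With known variance, (13) holds for $\hat\xi_\sigma$ along any sequence of ellipsoids with nondecreasing $a$ such that $p\nu_p/[\sigma^2\log(2pN)]\to\infty$.*

Indeed, the first fact quoted in Section 2.1 gives $\rho^*\le\nu_p$ on each $U_jE(r,a,\sigma^2)$. If $a\in\mathcal E_M(b)$, the ellipsoid contains $B(r,b,\sigma^2)$, so $\nu_p$ is bounded away from zero. In both cases the remainders in Theorem 3 are $o(\nu_p)$. The second fact shows that the denominator is $(1+o(1))\nu_p$. By rotation invariance, the ratio is at least 1. ∎

The condition $n-p\to\infty$ excludes no design in which Beran's assumption of a uniformly consistent variance estimator can hold. For small $\theta>0$, the vector $z$ has the same law when $\xi=0$ and $\sigma^2=1$ as when $\xi\sim N_p(0,\theta I_p)$ and $\sigma^2=1-\theta$. A bounded number of residuals cannot separate these two cases consistently.

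### 4.2 Minimax lower bound

From now on the variance is known and equal to 1, and we omit it from the notation. The lower bounds apply a fortiori when it is unknown. Write $\mathcal R(\Theta)=\inf_{\hat\xi}\sup_{\xi\in\Theta}R(\hat\xi,\xi)$. For $0<b<1$, define
$$\gamma(r,b)=\frac r{1+r}-\frac{rb}{r+b}=\frac{r^2(1-b)}{(1+r)(r+b)},\qquad \kappa(r,b)=\frac12\log(1+r)-\frac b2\log\Big(1+\frac rb\Big).$$
The quantity $\gamma$ is the reduction in limiting minimax risk that a known economical basis provides. Differentiation shows that
$$\kappa(r,b)=\frac12\int_0^r\gamma(u,b)\,\frac{du}u.\tag{14}$$
Hence $\gamma$ and $\kappa$ are both of exact order $r^2$ for bounded $r$, and $\gamma/\kappa\to4$ as $r\to0$.

**Lemma 4.** *Fix $0<b<1$ and $c>1$. Let $r=r_p$ be bounded, with $pr^2\to\infty$, and suppose that $\log N\ge cp\kappa(r,b)$. Then there are bases for which*
$$\mathcal R\Big(\bigcup_jU_jB(r,b)\Big)\ge\frac{rb_p}{r+b_p}+(1-o(1))\gamma(r,b).$$

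*Proof.* By (14), replacing $b$ with $b_p$ changes $\gamma$ and $\kappa$ by factors $1+o(1)$. We make this replacement and put $k=bp$. Let $\lambda=r\sqrt p\to\infty$ and $\eta=(\lambda/p)^{1/2}$. Then $p^{-1/2}=o(\eta)$ and $\eta=o(r)$. Set
$$\theta=(1-\eta)r/b,\qquad f=\theta/(1+\theta).$$

Draw $\mathbf U=(U_1,\dots,U_N)$ independently from Haar measure, and let $P_j$ project onto the span of the first $k$ columns of $U_j$. Draw $J$ uniformly, and then draw $\xi\sim N_p(0,\theta P_J)$. The event
$$\mathcal B=\{(1-2\eta)rp\le|\xi|^2\le rp\}$$
is independent of $\mathbf U$, has probability tending to 1, and implies $\xi\in U_JB(r,b)$.

Put $x_j=fP_jz$ and $e=\xi-x_J$. For any estimator with bounded risk on the union, possibly depending on $\mathbf U$, put $u=\hat\xi-x_J$. Given $(\mathbf U,J,z)$, the vector $e$ is $N_p(0,fP_J)$. Its component $\zeta$ in the direction of $u$ therefore has conditional second moment at most 1. Furthermore,
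$$|\hat\xi-\xi|^2\ge|e|^2+(1-\lambda^{-1})|u|^2-\lambda\zeta^2.$$
On $\mathcal B$,
$$E(|e|^2\mid\mathbf U,J,\xi)=f^2k+(1-f)^2|\xi|^2\ge\frac{prb}{r+b}-2\eta rp.$$

Let $(J',\xi')$ be a conditionally independent copy of $(J,\xi)$ given $(\mathbf U,z)$. Define $u'$ and $\mathcal B'$ from this copy. Conditional independence gives $E(\langle u1_{\mathcal B},u'1_{\mathcal B'}\rangle\mid\mathbf U)\ge0$, and hence
$$2E(|u|^21_{\mathcal B}\mid\mathbf U)\ge E(|x_J-x_{J'}|^21_{\mathcal B\cap\mathcal B'}\mid\mathbf U).$$
For each $\mathbf U$, maximum risk is at least the average risk under the prior conditioned on $\mathcal B$. Both $\lambda$ and $\eta rp$ are $o(p\gamma)$. Averaging over $\mathbf U$, we see that it suffices to prove
$$|x_J-x_{J'}|^2\ge(2-o_P(1))\,p\gamma.\tag{15}$$

Let $t_j=|P_jz|^2/|z|^2$. Chi-squared concentration gives
$$|z|^2/p=1+r+o_P(1),\qquad t_J=t^*+o_P(r),\qquad t^*=\frac{b+r}{1+r}.$$
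The same expansion holds for $t_{J'}$, which has the same distribution as $t_J$.

We first show that $P(J'=J)\to0$. Given $(J,U_J,z)$, the $t_j$ with $j\ne J$ are independent $\operatorname{Beta}(k/2,(p-k)/2)$ variables. By Stirling's formula, their density is at least a positive constant times $\sqrt p\,e^{-p\psi(t)}$, where
$$\psi(t)=\frac b2\log\frac bt+\frac{1-b}2\log\frac{1-b}{1-t}.$$
Here $\psi(t^*)=\kappa$ and $\psi'(t)=(t-b)/[2t(1-t)]$. Thus $\psi=\kappa+o_P(r^2)$ on $[t_J,t_J+p^{-1/2}]$. Each $j\ne J$ therefore has $t_j\ge t_J$ with conditional probability at least $\exp\{-(1+o_P(1))p\kappa\}$. Since $\log N\ge cp\kappa$ and $p\kappa\to\infty$, the number of such $j$ tends to infinity in probability.

The posterior probability of $j$ is proportional to $\exp(f|z|^2t_j/2)$, which increases with $t_j$. The posterior probability of the true index $J$ must then tend to zero in probability. Its expectation is $P(J'=J)$.

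Finally, write
$$P_jz=t_jz+|z|\{t_j(1-t_j)\}^{1/2}v_j,$$
where $v_j$ is a unit vector orthogonal to $z$. The joint density of $(\mathbf U,z,J,J')$ depends on $\mathbf U$ only through the $t_j$. Given $z$, the $t_j$, $J$ and $J'$, the $v_j$ are therefore independent and uniform on the unit sphere of $z^\perp$. It follows that $\langle v_J,v_{J'}\rangle\to0$ in probability. Keeping only the components orthogonal to $z$, we obtain
$$|x_J-x_{J'}|^2\ge(2-o_P(1))\,pf^2(1+r)t^*(1-t^*).$$
Because $f\sim r/(r+b)$, this is (15). ∎

### 4.3 Effect of the number of bases

The price of an unknown basis can be measured against Pinsker's bound or against the benchmark (1). Define
$$\mathcal P(p,N)=\sup_{\mathbf U,r,a}\Big[\mathcal R\Big(\bigcup_jU_jE(r,a)\Big)-\nu_p\Big],$$
$$\mathcal P^*(p,N)=\sup_{\mathbf U}\ \inf_{\hat\xi}\ \sup_{\xi}\,[R(\hat\xi,\xi)-\rho^*(\xi)].$$
The suprema run over collections of $N$ bases, $r>0$ and nondecreasing $a$.

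**Theorem 5.** *For all $p$ and $N$, $\;\mathcal P(p,N)\le4p^{-1}\log N$. If $N\to\infty$ and $\log N=o(p)$, then*
$$\mathcal P(p,N)=(4+o(1))\frac{\log N}p.\tag{16}$$
*If also $p^{1/3}(\log p)^{2/3}=o(\log N)$, then*
$$\mathcal P^*(p,N)=(4+o(1))\frac{\log N}p,\tag{17}$$
*and $\hat\xi_\sigma$ attains this value. The constant 4 in (3), (4) and (10) cannot be replaced by a smaller one.*

For the upper bound on $\mathcal P$, apply Theorem 2 with equal weights to the $N$ rotated versions of the minimax linear estimator.

For the lower bound, fix $0<b<1$ and $c>1$, and define $r$ by $\log N=cp\kappa(r,b)$. Then $r\to0$ and $pr^2\to\infty$. Lemma 4 and (14) give
$$\mathcal P(p,N)\ge(4/c-o(1))\,p^{-1}\log N .$$
Letting $c$ decrease to 1 proves (16). The same lower bound holds for $\mathcal P^*$, because $\rho^*\le\nu_p$ on the union of the balls. Together with (10), it proves (17).

A smaller constant in (3) or (4) would contradict (16), and a smaller constant in (10) would contradict (17). ∎

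The last theorem returns to the fixed ball of Beran's Theorem 4 and allows exponentially many bases.

**Theorem 6.** *Fix $r>0$ and $0<b<1$, and write $\gamma=\gamma(r,b)$ and $\kappa=\kappa(r,b)$. Suppose that $p\to\infty$ and $p^{-1}\log N\to\alpha\in[0,\infty)$. Every limit point $\mathcal R_\alpha$ of $\sup_{\mathbf U}\mathcal R(\bigcup_jU_jB(r,b))$ satisfies*
$$\frac{rb}{r+b}+\gamma\min\Big\{1,\frac\alpha\kappa\Big\}\le\mathcal R_\alpha\le\min\Big\{\frac{rb}{r+b}+4\alpha,\ 1-\frac{e^{2(\kappa-\alpha)_+}}{1+r}\Big\}.\tag{18}$$
*In particular, $\mathcal R_\alpha=rb/(r+b)$ if and only if $\alpha=0$, and $\mathcal R_\alpha=r/(1+r)$ if and only if $\alpha\ge\kappa$.*

When $\alpha=0$, the lower bound is Pinsker's. When $\alpha>0$, fix $0<x<\min\{1,\alpha/\kappa\}$, and split the coordinates into groups of sizes $\lfloor xp\rfloor$ and $p-\lfloor xp\rfloor$. Use the bases of Lemma 4 in the first group and one fixed basis in the second. For each $j$, the product of the two balls, each with parameters $(r,b)$ in its own dimension, lies in a rotated copy of $B(r,b)$.

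Unnormalized minimax risks add over products, as Lemma 1 and product priors show. The normalized minimax risk is therefore at least $rb/(r+b)+x\gamma-o(1)$. Letting $x$ increase gives the left side of (18).

The first upper bound follows from Theorem 5. The estimator $rz/(1+r)$ gives the second when $\alpha\ge\kappa$.

For $\alpha<\kappa$, take any finitely supported prior on the union, and choose $J=J(\xi)$ so that $\xi\in U_JB(r,b)$. Let $h$ denote differential entropy. The Gaussian maximum entropy bound yields
$$h(z)\le h(z\mid J)+\log N\le\frac p2\log(2\pi e)+\frac{bp}2\log(1+r/b)+\log N.$$
The Fisher information of the density of $z$ equals $p-\operatorname{mmse}(\xi\mid z)$. By the $p$-dimensional form of Stam's (1959) inequality, it is at least $2\pi ep\exp\{-2h(z)/p\}$. Thus
$$p^{-1}\operatorname{mmse}(\xi\mid z)\le1-N^{-2/p}(1+r/b)^{-b}\longrightarrow1-\frac{e^{2(\kappa-\alpha)}}{1+r}.$$
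Lemma 1 completes the proof. ∎

Two comments delimit these results.

(a) The sharpness of the constant 4 is a worst-case statement over bases and ellipsoids. The proof uses Beran's balls $B(r,b)$, with any fixed $b\in(0,1)$ and with $r$ of order $(p^{-1}\log N)^{1/2}$. A particular collection of bases may cost less.

(b) For fixed $(r,b)$, Theorem 6 locates both thresholds exactly. The value of $\mathcal R_\alpha$ for $0<\alpha<\kappa$ is only bounded by (18) and remains open.
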